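# A Sharp Capacity Law for Overfitting in Flow Matching with Presampled Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

To obtain benign overfitting in a generative model, Chae, Kim and Kim train flow matching on all pairs of $\ell$ presampled latent variables and $n$ data points, at $T$ fixed times. We ask how large a model must be to overfit this objective at all. In any fixed dimension, for distributions with densities and finite second moments, we show that the interpolation threshold is asymptotically

$$B^*=\ell\log\min(n,T)+n\log\min(\ell,T)$$

nats. This holds in continuous time ($T=\infty$), and on growing uniform time grids of at most polynomial size when $\ell=\Theta(n)$. At the threshold, interpolation can be benign. Below it, we determine the least attainable training risk and the largest fraction of the training set that can be fitted. For $\ell=n$ and a budget of $B$ nats, that fraction is $(B/B^*)^2$. Consequently, every bounded model class of capacity $o(B^*)$ generalizes, although classical bounds become vacuous at capacity of order $\min(n,\ell)$. The lower bounds assume nothing about architecture or smoothness.

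## 1 Introduction

In regression, a model can fit noisy labels exactly and still predict well [1, 2]. Chae, Kim and Kim [4] seek this *benign overfitting* in flow matching [18]. They draw $\ell$ latent variables once, join each to all $n$ data points by straight paths, and regress a vector field on the velocities of these paths. Their experiments also fix $T$ time values in advance.

They note that intersecting paths can leave an irreducible residual. However, two distinct paths meet at most once, and almost surely not at a prescribed time in $(0,1)$. Apart from the time $t=0$, their objective can therefore be driven to zero, given enough capacity. This raises our question:

> *How much capacity does it take to overfit flow matching with presampled latent variables, and what can a smaller model fit?*

We measure capacity by description length: a class of $e^B$ fields has capacity $B$. By *interpolation* we mean that the training risk tends to zero. This is a condition on velocities, unlike the endpoint recovery measured in [4]. As in Appendix B.1 of [4], interpolation is *benign* if the field is also close in $L^2$ to the population velocity.

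Standard arguments leave a wide gap. The objective contains $n\ell T$ labeled examples, which general-purpose constructions memorize with roughly that many bits [21]. On the other side, Hoeffding's inequality for two-sample statistics [13] excludes overfitting only when $B=o(\min(n,\ell))$. We close the gap, including the leading constant.

- In Section 3, we state the threshold $B^*$ and the exact laws below it. Neither $B^*$ nor the fraction that can be fitted depends on the distributions or the dimension.
- In Section 4, we show that overfitting is confined to a *rectangle*, meaning all pairs formed by a subset of the latents and a subset of the data. Each latent in it costs $\log\min(n,T)$ nats, and each data point costs $\log\min(\ell,T)$.
- In Section 5, we fit any rectangle at this price, with a vanishing change in population risk.

Appendix A discusses earlier work and the origins of our tools.

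## 2 Background

### 2.1 Flow matching: Population and empirical risks

Let $z_1,\dots,z_\ell\sim\xi$ and $x_1,\dots,x_n\sim\nu$ be independent, with empirical distributions $\hat\xi$ and $\hat\nu$. Let $t$ have law $\tau$. A *field* is a measurable map $v:\mathbb R^d\times[0,1]\to\mathbb R^d$. Write

$$y_t=(1-t)z+tx,\qquad e_v(z,x,t)=v(y_t,t)-(x-z).$$

The population risk and the fully discrete empirical risk of [4] are

$$\mathcal R(v)=\mathbb E_{\xi\otimes\nu\otimes\tau}\|e_v\|^2,\qquad \hat{\mathcal R}(v)=\hat{\mathbb E}\|e_v\|^2,$$

where $\hat{\mathbb E}$ integrates against $\hat\xi\otimes\hat\nu\otimes\tau$. Put $\mathcal R^*=\inf_v\mathcal R(v)$. Then $\mathcal R(v)-\mathcal R^*$ is the squared $L^2$ distance from $v$ to the population velocity $\mathbb E[x-z\mid y_t,t]$.

The fraction of the training set fitted to accuracy $r$ is $\mathrm{fit}_r(v)=\hat{\mathbb E}\mathbf 1\{\|e_v\|\le r\}$. A *test loss* is a fixed Lipschitz function $L:\mathbb R^d\to[0,1]$. Replacing $\|e_v\|^2$ by $L(e_v)$ defines $\mathcal R_L$ and $\hat{\mathcal R}_L$.

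### 2.2 Model classes: Capacity and asymptotic regimes

A *class* $\mathcal V$ is a finite set of fields chosen before the latents and data are drawn. It may depend on $\xi,\nu,\tau,n,\ell$. Its *capacity* is $\log|\mathcal V|$. For example, an architecture with $P$ weights of $b$ bits each has capacity at most $Pb\log2$.

The following assumptions hold throughout.

**Assumption 2.1.** The dimension $d\ge1$ and the distributions $\xi,\nu$ are fixed. Both distributions have densities and finite second moments.

**Assumption 2.2.** We have $n,\ell\to\infty$, in one of two regimes.

- **(C)** The law $\tau$ is fixed and has a density. We set $T=\infty$.
- **(G)** The law $\tau$ is uniform on $\{0,1/T,\dots,(T-1)/T\}$, where $T\to\infty$, $T\le n^{O(1)}$ and $\ell=\Theta(n)$.

Regime (C) includes the continuous logit-normal law and allows any ratio $\ell/n$. We abbreviate "with probability tending to one" as w.h.p.

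## 3 The Capacity Law

### 3.1 What a model of given capacity can fit

Put $N_z=\min(n,T)$ and $N_x=\min(\ell,T)$. Define the *price* of a fraction $\alpha$ of the latents and a fraction $\beta$ of the data by

$$c(\alpha,\beta)=\alpha\ell\log N_z+\beta n\log N_x,\qquad B^*=c(1,1).$$

For $\alpha,\beta\in[0,1]$ we have

$$\alpha\beta\le\min(\alpha,\beta)\le c(\alpha,\beta)/B^*.\tag{1}$$

The largest rectangle affordable with budget $B$ has area

$$\Gamma(B)=\max\{\alpha\beta:\ \alpha,\beta\in[0,1],\ c(\alpha,\beta)\le B\}.$$

Call measurable weights $a,b:\mathbb R^d\to[0,1]$ *affordable* if $c(\int a\,d\xi,\int b\,d\nu)\le B$. The least risk left after erasing a rectangle is

$$\mathcal R_{\min}(B)=\inf_{u,a,b}\ \mathbb E\big[(1-a(z)b(x))\,\|e_u\|^2\big],\tag{2}$$

where $u$ ranges over all fields and $(a,b)$ over affordable weights.

**Theorem 3.1.** *Let $0\le B\le B^*$, and let $\mathcal V$ have capacity at most $B$. For every test loss $L$ and every sequence $r\to0$,*

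$$\max_{v\in\mathcal V}|\hat{\mathcal R}_L(v)-\mathcal R_L(v)|\le\Gamma(B)+o_P(1),\tag{3}$$

$$\max_{v\in\mathcal V}\mathrm{fit}_r(v)\le\Gamma(B)+o_P(1),\tag{4}$$

$$\min_{v\in\mathcal V}\hat{\mathcal R}(v)\ge\mathcal R_{\min}(B)-o_P(1).\tag{5}$$

*Conversely, the bounds (4) and (5) are each attained, up to $o_P(1)$, by classes of capacity at most $B+o(B^*)$. For (4), this holds when $r\to0$ slowly enough.*

When $\ell=n$, the formulas become

$$B^*=2n\log\min(n,T),\qquad\Gamma(B)=(B/B^*)^2.$$

A model with a tenth of the threshold capacity can thus fit one percent of the training set.

### 3.2 The threshold for benign overfitting

**Theorem 3.2.** *Fix $\eta\in(0,1)$.*

1. *If $\mathcal V$ has capacity $o(B^*)$ and its fields are bounded by a fixed constant, then $\max_{v\in\mathcal V}|\hat{\mathcal R}(v)-\mathcal R(v)|=o_P(1)$.*
2. *There is $c_\eta>0$ such that every class of capacity at most $(1-\eta)B^*$ satisfies $\min_{v\in\mathcal V}\hat{\mathcal R}(v)\ge c_\eta$ w.h.p.*
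3. *Some class of capacity $(1+o(1))B^*$ contains a sample-dependent field $\hat v$ with $\hat{\mathcal R}(\hat v)=o_P(1)$ and $\mathcal R(\hat v)=\mathcal R^*+o_P(1)$.*

For $\ell=n$ and continuous time, part 1 covers every bounded class of $e^{o(n\log n)}$ measurable fields. Fixing $T<n$ uniformly spaced times makes overfitting cheaper, by the factor $\log T/\log n$.

The proofs are in Appendix B. They rely on the next two sections.

## 4 Recasting Overfitting as Erasing a Rectangle of Latent–Data Pairs

Fix a test loss $L$, and write $\phi_v(z,x)=\mathbb E_tL(e_v(z,x,t))$. The following theorem says that, outside an affordable rectangle, the training loss is a population loss.

**Theorem 4.1.** *Let $\mathcal V$ have capacity at most $B\le B^*$. W.h.p., every $v\in\mathcal V$ admits sets $I\subset[\ell]$, $J\subset[n]$ and affordable weights $a,b$ such that*

$$\frac1{n\ell}\sum_{(i,j)\notin I\times J}\phi_v(z_i,x_j)=\iint(1-ab)\,\phi_v\,d\xi\,d\nu+o(1)\tag{6}$$

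*and $|I||J|/(n\ell)=\iint ab\,d\xi\,d\nu+o(1)$. The errors are uniform in $v$.*

The proof has two steps, detailed in Appendix C.

### 4.1 The first step: Averaging over time

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A finite family $\mathcal F$ of kernels is *$\eta$-regular* if

$$\begin{aligned}
\mathbb E\max_{\phi\in\mathcal F}\Big\|\frac1n\sum_j\sigma_j\phi(\cdot,x_j)\Big\|_{L^2(\xi)}&\le N_z^{-1/2+\eta},\\
\mathbb E\max_{\phi\in\mathcal F}\Big\|\frac1\ell\sum_i\sigma_i\phi(z_i,\cdot)\Big\|_{L^2(\nu)}&\le N_x^{-1/2+\eta}.
\end{aligned}\tag{7}$$

General kernels of capacity $B^*$ need not be regular. Flow matching kernels nearly are, because the field sees only $y_t$ and the loss is averaged over $t$.

**Proposition 4.2.** *There is a constant $K=K(d)$ with the following property. Fix $\eta\in(0,1/4)$, and let $\mathcal V$ have capacity at most $B^*$. For large sample sizes, there is a deterministic $\eta$-regular family $\{\tilde\phi_v\}_{v\in\mathcal V}$, bounded by $K$, such that w.h.p.*

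$$\max_v\mathbb E|\phi_v-\tilde\phi_v|+\max_v\hat{\mathbb E}|\phi_v-\tilde\phi_v|\le K\eta.$$

On the grid, the ratios $t/(1-t)$ equal $T/q-1$ for $q\in[T]$. The proof therefore needs an estimate on unit fractions.

**Lemma 4.3.** *Fix $m\in\mathbb N$ and $M>0$. Uniformly over $\|\omega\|\ge T^{2m}$ and $w\in\mathbb C^T$,*

$$\int_{\|x\|\le M}\Big|\sum_{q=1}^Tw_q\,e^{\mathrm iT\langle\omega,x\rangle/q}\Big|^{2m}dx\le T^{o(1)}\|w\|_2^{2m}.$$

### 4.2 The second step: Locating and pricing the rectangle

**Lemma 4.4.** *Fix $K$ and $\eta\in(0,1/4)$. Let $\mathcal F$ be an $\eta$-regular family of at most $e^B$ kernels bounded by $K$. W.h.p., every $\phi\in\mathcal F$ admits sets $I,J$ and weights $a,b$ such that:*

1. *$c(|I|/\ell,|J|/n)\le B+6\eta B^*$;*
2. *$\int a\,d\xi$ and $\int b\,d\nu$ are within $\eta$ of $|I|/\ell$ and $|J|/n$, respectively;*
3. *the sum and the integral in (6), with $\phi$ in place of $\phi_v$, differ by at most $3\eta$.*

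Regularity confines the latents with atypical loss to a set of probability about $1/N_z$, so each costs $\log N_z$. The same holds for the data. The difficulty is that each exceptional set depends on the other sample. We reconstruct both sets from a few sample points, which shows that the two costs add.

## 5 Benign Overfitting at the Threshold

The converse modifies a given field so that it fits a given rectangle.

**Theorem 5.1.** *Fix $\rho,\eta>0$. Let $u$ be a field bounded by $\rho$, and let $A,A'\subset\mathbb R^d$ be Borel sets. These are deterministic but may vary with the sample sizes. For large sample sizes, there is a class of capacity at most $c(\xi(A),\nu(A'))+\eta B^*$ which, with probability at least $1-\eta$, contains a field $\hat v$ satisfying*

$$\hat{\mathbb E}\big\|e_{\hat v}-\mathbf 1\{(z,x)\notin A\times A'\}\,e_u\big\|^2\le\eta,\qquad \mathbb E_{\xi\otimes\nu\otimes\tau}\|e_{\hat v}-e_u\|^2\le\eta.\tag{8}$$

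Appendix D gives two constructions. When $T\ge n$, we round the selected points to cells of volume about $1/(n\ell)$ and modify $u$ in thin tubes around their paths. An unordered set of $\ell$ such cells costs about $\ell\log n$ nats.

When $T<n$, we store a single frequency $\omega$ for which the selected points have prescribed phases, to accuracy about $1/T$. At a grid time, $Ty_t$ is an integer combination of $z$ and $x$, so its phase reveals the velocity.

## 6 Conclusion

We determined, to first order, the capacity needed to overfit flow matching with presampled latent variables, and what can be fitted with less. The answer depends on all three presampled quantities, and benign interpolation costs no more than interpolation.

The results concern what a class can represent, not what gradient descent finds. Benignity refers to the velocity risk, and we make no claim about the exact flow of the modified field. The assumptions also exclude growing dimension, data on lower-dimensional manifolds, and the logit-normal quantile grids used in the experiments of [4]. Finding the threshold in those settings remains open.

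## A Further Related Work

### A.1 Overfitting in flow matching and diffusion

The theory in [4] concerns regression on an optimal transport pairing, rather than the all-pairs objective. Farghly et al. [5] show that, with fresh noise, benign overfitting requires a sample size exponential in the intrinsic dimension. This is compatible with our fixed-dimensional regime. George et al. [9] compute learning curves for random features when each data point has its own noise samples. Li et al. [17] study the closed-form field of a noisy interpolant between two finite samples.

Covering-number analyses of flow matching, such as [8, 12], give convergence rates when the metric entropy is small relative to the sample size. We give no rates, but identify the limits beyond that range. We know of no earlier sharp capacity threshold for the all-pairs objective.

### A.2 Origins of the tools

Inequality (10) is a velocity averaging argument in the spirit of [10], and we combine it with Gallagher's lemma [7]. Lemma 4.3 is a weighted form of Karatsuba's count of solutions to unit fraction equations (see [3]), closely related to the orthogonality estimates of [14]. Its proof uses a Hölder inequality of Finner's type [6].

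Replacing subsets of a sample by bounded weights is the dense model method [11, 19]. Reconstructing exceptional sets from a few points follows the fingerprint idea of [15]. Interpolation by narrow spikes appears in [2], and fitting labels with one large frequency is a classical example [20].

## B Missing Details for Section 3

If $u$ is the pointwise projection of $v$ onto the ball of radius $\rho$, then

$$\|e_u\|^2\le\min(\|e_v\|^2,4\rho^2)+4\|x-z\|^2\mathbf 1\{\|x-z\|>\rho\}.\tag{9}$$

The expectation of the last term tends to zero as $\rho\to\infty$.

### B.1 Proof of Theorem 3.1

**The gap.** By (6),

$$\hat{\mathcal R}_L(v)-\mathcal R_L(v)=\frac1{n\ell}\sum_{I\times J}\phi_v(z_i,x_j)-\iint ab\,\phi_v\,d\xi\,d\nu+o(1).$$

Both terms lie in $[0,\Gamma(B)+o(1)]$, which proves (3).

**The fitted fraction.** Fix $r_0>0$. Take $L=1$ on the ball of radius $r_0$ and $L=0$ outside the ball of radius $2r_0$. For every $t$, the map $(z,x)\mapsto(y_t,x-z)$ preserves Lebesgue measure. Hence the set

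$$\{(z,x):\|z\|,\|x\|\le M,\ \|e_v\|\le2r_0\}$$

has volume $O(M^dr_0^d)$. Since $\xi\otimes\nu$ has a density, $\mathcal R_L(v)\le\epsilon(r_0)$ for some $\epsilon(r_0)\to0$ that does not depend on $v$ or $\tau$. By (3),

$$\max_v\mathrm{fit}_{r_0}(v)\le\Gamma(B)+\epsilon(r_0)+o_P(1).$$

Letting $r_0\to0$ proves (4).

**The risk.** Apply (6) with $L(e)=\min(\|e\|^2/(4\rho^2),1)$. It gives

$$\hat{\mathcal R}(v)\ge\mathbb E\big[(1-ab)\min(\|e_v\|^2,4\rho^2)\big]-o(1).$$

Now use (9) and (2), and let $\rho\to\infty$. This proves (5).

**Attainment.** For (4), choose sets $A,A'$ whose masses attain $\Gamma(B)$, and apply Theorem 5.1 with $u=0$. The law of large numbers and Markov's inequality give $\mathrm{fit}_r(\hat v)\ge\Gamma(B)-\eta/r^2-o_P(1)$ whenever (8) holds.

For (5), take $(u,a,b)$ nearly optimal in (2). By (9), at an arbitrarily small cost we may bound $u$ by a constant independent of the sample sizes. The objective is affine in $a$, and $\xi$ has no atoms. Among weights with a given integral, an indicator is therefore optimal. The same then holds for $b$, so we may take $a=\mathbf 1_A$ and $b=\mathbf 1_{A'}$.

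The integrand $(1-ab)\|e_u\|^2$ has the integrable envelope $(\rho+\|x-z\|)^2$. Its empirical and population means differ by $o_P(1)$, by truncation and the variance bound $O(1/n+1/\ell)$ for bounded kernels. Apply (8) and the triangle inequality.

In both cases, let the fixed tolerances tend to zero slowly. ∎

### B.2 Proof of Theorem 3.2

For part 1, inequality (1) gives $\Gamma(B)\to0$. Apply (3) to truncations of the squared loss. The truncation errors are uniformly small because the losses share an integrable envelope.

For part 2, (1) gives $\Gamma(B)\le1-\eta$. Choose $r_0$ with $\epsilon(r_0)\le\eta/3$. W.h.p., every $v\in\mathcal V$ has $\hat{\mathcal R}(v)\ge r_0^2(1-\mathrm{fit}_{r_0}(v))\ge r_0^2\eta/3$.

For part 3, use (9) to choose a bounded $u$ with nearly optimal population risk. Apply Theorem 5.1 with $A=A'=\mathbb R^d$, and let the tolerances tend to zero slowly. ∎

## C Missing Details for Section 4

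Unless stated otherwise, constants may depend on all fixed parameters, but not on $v,n,\ell,T$.

### C.1 Proof of Lemma 4.3

Majorize the indicator of the ball by a nonnegative Schwartz function whose Fourier transform is supported in the unit ball. Expanding the power produces frequencies $T\Lambda\omega$, where

$$\Lambda=\sum_{i\le m}\frac1{q_i}-\sum_{m<i\le2m}\frac1{q_i}.$$

If $\Lambda\ne0$, then $|\Lambda|\ge T^{-2m}$ and the term integrates to zero. It remains to bound $\sum_{\Lambda=0}\prod_i|w_{q_i}|$.

When $\Lambda=0$, each $q_i$ divides the product of the others. Thus no prime divides exactly one of them. For $E\subset[2m]$ with $|E|\ge2$, let $g_E$ be the product of the primes that divide $q_i$ precisely when $i\in E$. The radical of $q_i$, meaning the product of its distinct prime factors, is $\prod_{E\ni i}g_E$. Setting $\gamma(k)=\sum_{\operatorname{rad}(q)=k}|w_q|$, we obtain

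$$\sum_{\Lambda=0}\prod_i|w_{q_i}|\le\sum_{(g_E)}\prod_i\gamma\Big(\prod_{E\ni i}g_E\Big)\le\prod_i\Big(\sum_{(g_E)_{E\ni i}}\gamma\Big(\prod_{E\ni i}g_E\Big)^2\Big)^{1/2}.$$

For the second inequality, sum over one variable at a time. Each variable occurs in at least two factors. Apply Cauchy–Schwarz to two of them and $\|\cdot\|_\infty\le\|\cdot\|_2$ to the others that contain it.

By the divisor bound, each $k\le T$ has $T^{o(1)}$ ordered factorizations into a fixed number of factors. It is also the radical of only $T^{o(1)}$ integers $q\le T$, since for every $\epsilon>0$ their number is at most

$$\sum_{\operatorname{rad}(q)=k}(T/q)^\epsilon=T^\epsilon\prod_{p\mid k}(p^\epsilon-1)^{-1}\le C_\epsilon T^\epsilon.$$

Hence each of the $2m$ factors above is at most $T^{o(1)}\|w\|_2$. ∎

### C.2 Proof of Proposition 4.2

**Reduction to blocks.** For large fixed $M$, choose finitely many disjoint sets $U$ in the ball of radius $M$, of total $\xi$-mass at least $1-\eta$. We require that each has diameter at most $\eta/(1+\operatorname{Lip}L)$ and that the density is at most $M$ on it. Choose sets $W$ for $\nu$ in the same way.

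Choose also a measure $\tau'\le\tau$ on $[1/M,1-1/M]$ of mass at least $1-\eta$. In regime (C), we require its density to be at most $M$. In regime (G), it is the restriction of $\tau$.

Put $s=t/(1-t)\in[1/M,M]$. For each block $U\times W$, fix $w\in W-U$ and define

$$\psi_t(y)=L\big(v((1-t)y,t)-w\big)\mathbf 1\{\|y\|\le2M^2\},\qquad\chi(z,x)=\int\psi_t(z+sx)\,d\tau'(t).$$

Then $|\phi_v-\chi|\le3\eta$ on the block, and $\|\psi_t\|_{L^2}=O(1)$.

Since $\psi_t(z+sx)=\psi_t(s(x+z/s))$, the kernel has the same form after exchanging $(z,t)$ with $(x,1-t)$ and dilating $\psi_t$ by a bounded factor. We therefore write out only the first bound in (7). It suffices to treat one block.

Let $D(\omega)=\sum_{j:x_j\in W}\sigma_je^{\mathrm i\langle\omega,x_j\rangle}$. The Fourier transform of $\sum_{j:x_j\in W}\sigma_j\chi(\cdot,x_j)$ is $\int\hat\psi_t(\omega)D(s\omega)\,d\tau'(t)$. Cauchy–Schwarz in $t$ and Plancherel's identity give

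$$\Big\|\mathbf 1_U\sum_{j:x_j\in W}\sigma_j\chi(\cdot,x_j)\Big\|_{L^2(\xi)}^2\le C\sup_\omega\int|D(s\omega)|^2\,d\tau'(t).\tag{10}$$

The right side does not involve $v$. The supremum may be restricted to any set containing the supports of all $\hat\psi_t$.

**Regime (C).** Let

$$V=\max_S|S|^{-1/2}\Big|\sum_{j\in S}\sigma_j\Big|,$$

where $S$ ranges over the nonempty subsets of $\{j:x_j\in W\}$ cut out by slabs. Slabs cut out $n^{O(d)}$ subsets of any $n$ points, so Hoeffding's inequality gives $\mathbb EV=O(\sqrt{\log n})$.

For fixed $\omega$, set

$$f(r)=\sum_{j:x_j\in W}\sigma_j\mathbf 1\{|\langle\omega,x_j\rangle-r|\le1/M\}.$$

Then $\int f^2\le2nV^2/M$. Moreover,

$$\int f(r)e^{\mathrm isr}dr=D(s\omega)\,\frac{2\sin(s/M)}s,$$

and the last factor is at least $1/M$ for $0<s\le M$. Plancherel's identity yields $\int_0^M|D(s\omega)|^2ds\le4\pi MnV^2$.

Since $d\tau'\le M\,dt\le M\,ds$, the right side of (10) is $O(nV^2)$. Thus $\tilde\phi_v=\sum_{U,W}\mathbf 1_{U\times W}\,\chi$ satisfies the first bound in (7), with left side $O(\sqrt{\log n/n})$.

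**Regime (G).** Let $m$ be a large fixed integer. Take a real even Schwartz function $\kappa$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Let $\psi_t^{\rm lo}$ be the convolution of $\psi_t$ with $\Omega^d\kappa(\Omega\,\cdot)$, where $\Omega=T^{2m+1}$. Put $\psi_t^{\rm hi}=\psi_t-\psi_t^{\rm lo}$.

This splits $\chi=\chi^{\rm lo}+\chi^{\rm hi}$, with both parts bounded by $1+\|\kappa\|_{L^1}$. For large $T$, the low frequencies are at most $T^{2m+2}$ and the high frequencies are at least $T^{2m}$. Both statements remain true after the exchange of $z$ and $x$.

Write $s=T/q-1$. Plancherel's identity in $z$, Minkowski's inequality and Lemma 4.3 give

$$\Big(\int_{\|x\|\le M}\|\chi^{\rm hi}(\cdot,x)\|_{L^2}^{2m}\,dx\Big)^{1/m}\le T^{-2+o(1)}\sum_t\|\psi_t^{\rm hi}\|_{L^2}^2\le T^{-1+o(1)}.$$

Call $x$ *bad for $v$* if $\|\chi^{\rm hi}(\cdot,x)\|_{L^2}^2>T^{-1+\eta}$ for some block with $x\in W$. Define bad $z$ symmetrically. By Markov's inequality, each bad set has probability at most $T^{1-m\eta}$.

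The probability that some $v$ has at least $\eta n$ bad data points is therefore at most

$$|\mathcal V|\,2^n\,T^{(1-m\eta)\eta n}.$$

Since $|\mathcal V|\le T^{n+\ell}=T^{O(n)}$, this tends to zero for large $m$. The same holds for the latents.

Now set

$$\tilde\phi_v=\sum_{U,W}\mathbf 1_{U\times W}\big(\chi^{\rm lo}+\chi^{\rm hi}\,\mathbf 1\{\text{neither }z\text{ nor }x\text{ is bad for }v\}\big).$$

By the triangle inequality, the high part contributes $O(T^{-1/2+\eta/2})$ to (7). For the low part, apply (10) on $\|\omega\|\le T^{2m+2}$. The function $D$ is $nM$-Lipschitz, and this ball has a $1/n$-net of size $n^{O(1)}$. Hoeffding's inequality gives $\mathbb E\sup|D|=O(\sqrt{n\log n})$ on the ball, so the low part contributes $O(\sqrt{\log n/n})$. This proves (7).

**Approximation error.** In both regimes, $|\phi_v-\tilde\phi_v|\le3\eta$ unless $z$ or $x$ is bad or lies outside the chosen sets. Such points have population mass at most $2\eta$. W.h.p., they have empirical mass at most $3\eta$ for all $v$. The kernels are bounded by a constant depending only on $d$, which completes the proof. ∎

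### C.3 Proof of Lemma 4.4

Put $\delta_z=N_z^{-1/2+2\eta}$ and $\delta_x=N_x^{-1/2+2\eta}$. Both tend to zero.

**Step 1: Modeling subsets by weights.** For $\phi\in\mathcal F$, let $\Psi(x)=(\phi(\cdot,x),1)\in L^2(\xi)\oplus\mathbb R$, and put

$$\Delta=\max_\phi\sup_{\|g\|\le1}\Big|\int\langle g,\Psi\rangle_+\,d(\hat\nu-\nu)\Big|.$$

The contraction principle [16, Theorem 4.12] states that composing a function class with a 1-Lipschitz map fixing zero at most doubles its expected absolute Rademacher supremum. Together with symmetrization and (7), it gives

$$\mathbb E\Delta\le4\big(N_z^{-1/2+\eta}+n^{-1/2}\big).$$

Hence $\Delta<\delta_z$ w.h.p. We work on this event and its counterpart for the latents.

The convex set $\{\int b\Psi\,d\nu:0\le b\le1\}$ has support function $g\mapsto\int\langle g,\Psi\rangle_+d\nu$. For any $J\subset[n]$, its distance from $\frac1n\sum_{j\in J}\Psi(x_j)$ is therefore

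$$\sup_{\|g\|\le1}\Big(\frac1n\sum_{j\in J}\langle g,\Psi(x_j)\rangle-\int\langle g,\Psi\rangle_+\,d\nu\Big)\le\Delta.$$

Define

$$F_{J,b}(z)=\frac1n\sum_{j\in J}\phi(z,x_j)-\int b\,\phi(z,\cdot)\,d\nu,\qquad G_{I,a}(x)=\frac1\ell\sum_{i\in I}\phi(z_i,x)-\int a\,\phi(\cdot,x)\,d\xi.$$

We have shown that every $J$ has a *model* $b$, meaning a weight with

$$\|F_{J,b}\|_{L^2(\xi)}\le\delta_z,\qquad\Big|\int b\,d\nu-\frac{|J|}n\Big|\le\delta_z.$$

Applying the definition of $\Delta$ to $g$ and $-g$ also gives $\|F_{[n],1}\|_{L^2(\xi)}\le2\delta_z$. Consequently $\|F_{J^c,1-b}\|_{L^2(\xi)}\le3\delta_z$. The same statements hold for $I,a,G$, with $\delta_x$ in place of $\delta_z$.

**Step 2: Choosing the rectangle.** Put $F=F_{[n],1}$ and $I=\{i:|F(z_i)|>\eta\}$, and let $a$ model $I$. Then put $G=G_{I,a}$ and $J=\{j:|G(x_j)|>\eta\}$, and let $b$ model $J$. Part 2 holds by construction.

Split the complement of $I\times J$ into $I^c\times[n]$ and $I\times J^c$.

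- The normalized sum over $I^c\times[n]$ is within $\eta$ of $\frac1\ell\sum_{i\notin I}\int\phi(z_i,\cdot)\,d\nu$. This is within $3\delta_x$ of $\iint(1-a)\phi$.
- The normalized sum over $I\times J^c$ is within $\eta$ of $\frac1n\sum_{j\notin J}\int a\,\phi(\cdot,x_j)\,d\xi$. This is within $3\delta_z$ of $\iint a(1-b)\phi$.

Adding the two estimates proves part 3.

**Step 3: An unlikely event.** Let $k=\lceil\log^2(n\ell)\rceil$. Independently of the sample and of each other, draw uniform indices $i_p\in[\ell]$, $j_p\in[n]$ and points $z'_p\sim\xi$, for $p\in[k]$. For $\phi\in\mathcal F$ and $\theta,\theta'\in\{0,1\}^k$, define

$$F'(z)=\frac1k\sum_p\phi(z,x_{j_p})-\int\phi(z,\cdot)\,d\nu,\qquad G'(x)=\frac1k\sum_p\big(\theta_p\phi(z_{i_p},x)-\theta'_p\phi(z'_p,x)\big).$$

Set $S=\{|F'|>\eta/2\}$ and $S'=\{|G'|>\eta/2\}$. Let $\mathcal B$ be the event that some triple $(\phi,\theta,\theta')$ satisfies

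$$\xi(S)\le N_z^{-1+5\eta},\qquad\nu(S')\le N_x^{-1+5\eta},\qquad c(\hat\xi(S),\hat\nu(S'))>B+6\eta B^*.\tag{11}$$

Condition on the indices, the points $z'_p$, and the selected sample points. This fixes $S$ and $S'$ for every triple, while the other sample points remain independent. If the first two conditions in (11) hold, then conditionally

$$\mathbb E\,e^{c(\hat\xi(S),\hat\nu(S'))}\le(n\ell)^k(1+N_z^{5\eta})^\ell(1+N_x^{5\eta})^n\le e^{5\eta B^*+o(B^*)}.$$

Here we used $k\log(n\ell)+n+\ell=o(B^*)$. Markov's inequality and a union bound over at most $4^ke^B$ triples give $\mathbb P(\mathcal B)\to0$.

**Step 4: Pricing the rectangle.** Fix a sample as in Step 1, and suppose that part 1 fails for some $\phi$. Set $\theta_p=\mathbf 1\{i_p\in I\}$, and draw $\theta'_p\sim\mathrm{Bernoulli}(a(z'_p))$ independently.

Given the sample, $F'(z)$ and $G'(x)$ are averages of $k$ independent bounded terms with means $F(z)$ and $G(x)$. By Hoeffding's inequality, at any fixed point each deviates from its mean by more than $\eta/4$ with probability at most $(n\ell)^{-2}$.

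It follows that, with conditional probability $1-o(1)$, the set $S$ contains every $z_i$ with $i\in I$, and $S'$ contains every $x_j$ with $j\in J$. This gives the last condition in (11). Moreover,

$$\mathbb E[\xi(S)\mid\text{sample}]\le\xi(|F|>\eta/4)+(n\ell)^{-2}=O(N_z^{-1+4\eta}),$$

and similarly for $S'$. The first two conditions follow by Markov's inequality.

Thus $\mathbb P(\mathcal B\mid\text{sample})\ge1/2$ on every such sample. By Step 3, the samples with this property have probability $o(1)$. ∎

### C.4 Proof of Theorem 4.1

Apply Lemma 4.4 to the family in Proposition 4.2. Both claimed identities hold with error $O(\eta)$, where the constant depends only on $d$. The weights have price $c_0\le B+7\eta B^*$.

If $c_0>B$, multiply both weights by $B/c_0$, which makes them affordable. By (1), this decreases $\iint ab$ by at most

$$\frac{c_0}{B^*}\Big(1-\frac{B^2}{c_0^2}\Big)\le\frac{2(c_0-B)}{B^*}\le14\eta.$$

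The errors therefore remain $O(\eta)$. Let $\eta\to0$ slowly. ∎

## D Missing Details for Section 5

We prove Theorem 5.1. By Markov's inequality, it suffices to make the expected errors in (8) arbitrarily small, outside an event of probability $o(1)$.

Fix a large $M$. Remove from $A$ and $A'$ all points whose norm or density exceeds $M$. Since $\|e_u\|\le\rho+\|x-z\|$, the resulting error tends to zero as $M\to\infty$, uniformly in $u,A,A'$.

Call the latents in $A$ and the data points in $A'$ *stored*, and call a pair stored if both its points are. W.h.p., the numbers of stored points are at most

$$\ell_0=\lceil(\xi(A)+\eta/2)\ell\rceil,\qquad n_0=\lceil(\nu(A')+\eta/2)n\rceil.$$

Below, $\lambda>0$ is a small constant chosen after $M$. Both constructions produce fields bounded by a constant $C$ independent of $\lambda$. The squared errors in (8) thus have the integrable envelope $(C+\rho+2\|x-z\|)^2$, so events of small probability contribute little.

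### D.1 Tubes: The case $T\ge n$

Let $h^d=\lambda/(n\ell)$, and round the stored points to the nearest points of $h\mathbb Z^d$. There are $O(n\ell)$ possible values. The bound $\sum_{i\le k}\binom Qi\le(eQ/k)^k$ shows that the two rounded sets can be described with

$$\ell_0\log n+n_0\log\ell+O(n+\ell)$$

nats. This is within the stated capacity, since $N_z=n$ and $N_x=\Theta(\ell)$.

The *tube* of a rounded pair $(\bar z,\bar x)$ is

$$\{(y,t):\|y-(1-t)\bar z-t\bar x\|_\infty\le h\}.$$

On the tubes, set $\hat v=\bar x-\bar z$, breaking ties lexicographically. Elsewhere set $\hat v=u$.

Fix a training pair $(i,j)$ and a time $t\in(0,1)$, and consider another pair $(i',j')$. If $i'\ne i$, condition on all points except $z_{i'}$. The probability that $(i',j')$ is stored and its tube contains $((1-t)z_i+tx_j,t)$ is at most $M(4h/(1-t))^d$. If $i'=i$, the same argument with $x_{j'}$ gives $M(4h/t)^d$.

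Hence some other pair's tube contains this point with probability at most

$$\min\big\{1,\ 4^dM\lambda\,(t(1-t))^{-d}\big\}.$$

The same bound holds for a fresh pair. Its average over $t$ is arbitrarily small when $\lambda$ is small and the sample sizes are large.

Outside this event, a stored pair has $\|e_{\hat v}\|\le h\sqrt d$, while an unstored or fresh pair has $e_{\hat v}=e_u$. This proves (8).

### D.2 A single frequency: The case $T<n$

Partition the ball of radius $M$ into $Q=Q(M,d)$ cells of diameter at most $M^{-2}$, with representatives $\bar x_1,\dots,\bar x_Q$. Let $\pi(x)\in[Q]$ index the cell of $x$, and write $x^{(1)}$ for its first coordinate. Call $\omega\in\mathbb R$ *successful* if all stored points satisfy

$$\operatorname{dist}\big(\omega z_i^{(1)},\mathbb Z\big)\le\frac\lambda T,\qquad\operatorname{dist}\Big(\omega x_j^{(1)}-\frac{\pi(x_j)}{QT},\mathbb Z\Big)\le\frac\lambda T.\tag{12}$$

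**The class.** Draw a list of $\lceil n(T/\lambda)^{\ell_0+n_0}\rceil$ independent frequencies uniformly from $[\Omega,2\Omega]$. The first coordinates of the sample points are almost surely linearly independent over $\mathbb Q$. By the Kronecker–Weyl theorem, their multiples by a uniform frequency become jointly uniform modulo one as $\Omega\to\infty$.

Fix such a sample with at most $\ell_0+n_0$ stored points. Each frequency succeeds with limiting probability at least $(\lambda/T)^{\ell_0+n_0}$, so all fail with limiting probability at most $e^{-n}$. By dominated convergence and Fubini's theorem, for every sufficiently large $\Omega=\Omega(n,\ell,T)$ some deterministic list contains a successful frequency w.h.p.

Fix such a list and use its first successful entry. The logarithm of its length is $(\ell_0+n_0)\log T+O(n)$. This is within the stated capacity, since $N_z=T$ and $N_x=\Theta(T)$.

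**The field.** At $t=k/T$, a stored pair satisfies

$$T\omega y_t^{(1)}=(T-k)\,\omega z_i^{(1)}+k\,\omega x_j^{(1)}.$$

By (12), this is within $\lambda$ of $t\pi(x_j)/Q$ modulo one. For $t\in[1/M,1-1/M]$, the points $tp/Q$, $p\in[Q]$, are $1/(MQ)$-separated modulo one. Take $\lambda<1/(2MQ)$, and define

$$\hat v(y,t)=\frac{\bar x_p-y}{1-t}$$

whenever $t\in[1/M,1-1/M]$, $\|y\|\le M$, and $T\omega y^{(1)}$ is within $\lambda$ of $tp/Q$ modulo one. Elsewhere set $\hat v=u$.

Since $x-z=(x-y_t)/(1-t)$, stored pairs have $\|e_{\hat v}\|\le1/M$ at these times. The remaining times contribute at most $O(1/M+1/T)\,\mathbb E(\rho+\|x-z\|)^2$, with an absolute implied constant.

**Unstored and fresh pairs.** If a real random variable $X$ has a density, then $\theta X$ modulo one converges in total variation to the uniform law as $\theta\to\infty$. This follows by approximating the density in $L^1$ by step functions. Take $\Omega$ so large that this distance is at most $\lambda$ for the first coordinates of both $\xi$ and $\nu$, whenever $\theta\ge\Omega$.

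If $z_i$ is unstored, the selected frequency equals the one selected after deleting $z_i$. The latter is independent of $z_i$. Conditioning on all other points, the probability that $z_i$ is unstored and the pair $(i,j)$ passes the phase test at time $t$ is at most $(2Q+1)\lambda$. The same argument applies to an unstored $x_j$ and to a fresh pair.

Outside these events, such pairs have $e_{\hat v}=e_u$. Choosing $M$ large and then $\lambda$ small proves (8). ∎
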